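\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\fn}[1]{\|#1\|_{\mathrm{F}}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Order Determination by Data Augmentation Beyond Gaussian Noise:\\ A Necessary and Sufficient Condition for Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The augmentation estimator of Radoji\v{c}i\'c, Lietz\'en, Nordhausen and Virta selects the latent dimensions of tensor-valued data. Its model allows any spherical noise with finite variance, but its consistency theorem requires Gaussian noise. We determine exactly which spherical noise distributions make the estimator consistent. With a bounded number of augmented rows, the answer is a tail condition at the level of the third moment. For example, under multivariate $t_\alpha$ noise consistency holds if and only if $\alpha>3$, and with about $n^\beta$ augmented rows, $0\le\beta<1$, if and only if $\alpha>6/(2+\beta)$. Sufficiency needs neither sphericity nor a density. We also find the exact order of the error probability, which for $r$ rows and $s$ replicates, $rs\geq2$, is $n^{-\min\{rs/4,\,\alpha/3-1\}}$. Finally, we show that a small data-driven inflation of the noise variance estimate gives consistency in the whole spherical model, and we prove consistency for tensors of growing size.
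\end{abstract}

\section{Introduction}

\subsection{Tensor data and noise}

Images and videos are naturally stored as tensors, with one mode for each spatial direction and further modes for colour or time. Much of such an array is usually noise, and compressing it requires a decision on how many directions to keep in each mode. The noise need not be Gaussian. For instance, if the noise level varies from one image to the next, the noise is a scale mixture and can have heavy tails. This paper asks how far an automatic choice of the dimensions can be trusted in such cases.

\subsection{Tensor decompositions}

The higher-order singular value decomposition (HOSVD) \cite{DeLathauwer} compresses a tensor by projecting each mode onto the leading singular vectors of the corresponding flattening; see \cite{Kolda} for related decompositions. For a sample of tensors, one uses the leading eigenvectors of one scatter matrix per mode. The number of eigenvectors that carry signal is the latent dimension, or order, of the mode.

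\subsection{Order determination}

Luo and Li \cite{LuoLi} introduced predictor augmentation for vector data. Artificial noise variables are appended to the sample, and the order is read off from the point where the eigenvectors begin to load on them. Radoji\v{c}i\'c, Lietz\'en, Nordhausen and Virta \cite{RLNV} carried the idea over to HOSVD. Their main result, \cite[Theorem~3]{RLNV}, states consistency for fixed dimensions and i.i.d.\ Gaussian noise. Our references to \cite{RLNV} concern its arXiv version.

The general theory of \cite{LuoLi} relies on a contiguity condition for the augmented matrix. Virta and Artemiou \cite[Section~3.4]{VA} explain why that condition is hard to verify for discrete data. Radoji\v{c}i\'c and Virta \cite{RV} studied Gaussian vectors when the dimension and the number of augmented variables are both proportional to the sample size. They showed that the original criterion can fail there and constructed a different, consistent one.

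Heavy tails have mainly been handled by other methods, based on robust scatter matrices \cite{VLN,YHZ}. That heavy tails can create spurious components is also known in high-dimensional elliptical factor models \cite{HXZZ}. We are not aware of an earlier characterization of the noise distributions for which the augmentation estimator is consistent, or of a rate for its error probability.

\subsection{Relation to previous work}

The model and the estimator are those of \cite{RLNV}. We improve its consistency theorem as follows.
\begin{itemize}
\item[(i)] Gaussianity is replaced by a tail condition that is \emph{necessary and sufficient} in the spherical model (Theorem~\ref{thm:main}, the main result). A finite third moment is enough, also for non-spherical and discrete noise. This includes cases where the scatter matrices are not root-$n$ consistent.
\item[(ii)] We determine how accurate the noise variance estimate must be (Theorem~\ref{thm:criterion} and Corollary~\ref{cor:variance}). Its consistency alone does not suffice, even for Gaussian noise.
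\item[(iii)] We give matching upper and lower bounds on the error probability, with explicit dependence on both tuning parameters (Theorem~\ref{thm:rate}).
\item[(iv)] We give a variance estimate under which the Gaussian assumption of \cite{RLNV} can be dropped with nothing in its place (Theorem~\ref{thm:inflated}).
\item[(v)] We allow the size of the tensors to grow with the sample size (Theorem~\ref{thm:growing}). This concerns a range of dimensions complementary to that of \cite{RV}.
\end{itemize}
The argument of \cite{RLNV} uses a rotational symmetry between real and artificial noise, which is special to the Gaussian case. We use instead a deterministic eigenvector inequality, Lemma~\ref{lem:det}.

\subsection{Organization of the manuscript}

Section~\ref{sec:model} gives the model, and Section~\ref{sec:aug} the estimator and its asymptotic properties. Section~\ref{sec:inflated} treats the inflated variance estimate and Section~\ref{sec:growing} growing dimensions. Open questions follow in Section~\ref{sec:discussion}. Appendix~\ref{app:notation} lists notation and standard tools, and Appendix~\ref{app:proofs} contains all proofs.

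\section{Model}\label{sec:model}

We observe independent copies $\cX^1,\dots,\cX^n\in\mathbb{R}^{p_1\times\dots\times p_m}$, with all $p_k\geq2$, of
\begin{equation}\label{eq:model}
\cX=\mathcal{M}+\cZ\times_{k=1}^m\mb U_k+\cE .
\end{equation}
Here $\mathcal M$ is constant and $\mb U_k\in\mathbb{R}^{p_k\times d_k}$ has orthonormal columns. The core $\cZ$ and the noise $\cE$ are independent, centered and square integrable. For every $k$ we assume that $\E(\cZ_k\cZ_k')$ is positive definite and that
\begin{equation}\label{eq:iso}
\E(\cE_k\cE_k')=\sigma_k^2\mb I_{p_k},\qquad \sigma_k^2>0 .
\end{equation}
Taking traces gives $p_k\sigma_k^2=\E\fn{\cE}^2$. The set $\cK=\{k:d_k<p_k\}$ of compressible modes is assumed non-empty. Pure noise, where all $d_k=0$, is allowed, and conditions on the $d_k$th eigenvalue are then void. Unless stated otherwise, the law of $\cX$ does not depend on $n$.

The noise is \emph{tensor spherical} if $\cE\times_{k=1}^m\mb V_k$ has the law of $\cE$ for all orthogonal $\mb V_1,\dots,\mb V_m$. This is the standing assumption of \cite{RLNV}, and for non-zero noise it implies \eqref{eq:iso}. We impose it only where we say so. The noise is \emph{fully spherical} if its vectorization is orthogonally invariant. Examples are i.i.d.\ Gaussian noise and multivariate $t_\alpha$ noise with $\alpha>2$.

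Consistency turns out to be governed by the \emph{anisotropy} of a single noise tensor,
\[
\mb T=\mb T(\cE)=\big(p_k\cE_k\cE_k'-\fn{\cE}^2\,\mb I_{p_k}\big)_{k\in\cK}.
\]
This is a tuple of symmetric matrices of trace zero. It satisfies $\E\mb T=\mb 0$ and $\fn{\mb T}\le C\fn{\cE}^2$.

\section{Augmentation estimator}\label{sec:aug}

\subsection{Sample-level estimation}

We recall \cite[Algorithm~1]{RLNV}. Fix a mode $k$, whose index we drop when no confusion can arise. Put $\rho=\prod_{l\neq k}p_l$ and $N=n\rho$. Let $\mb Y$ be the $p\times N$ matrix formed by the centered flattenings $\cX^i_k-\bar\cX_k$, and let $\ell_1\geq\dots\geq\ell_p$ be the eigenvalues of $\mb S=\mb Y\mb Y'/n$. Given an estimate $\hat\sigma^2$ computed from the data, set
\[
\hat\lambda_i=(\ell_i-\hat\sigma^2)_+,\qquad \hat\lambda_{p+1}=0,\qquad
\hat\Phi(j)=\hat\lambda_{j+1}\Big/\Big(1+\sum_{i\le j+1}\hat\lambda_i\Big).
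\]
Draw an $r\times N$ standard Gaussian matrix $\bXi$ and append the rows $\hat\sigma\rho^{-1/2}\bXi$ to $\mb Y$, obtaining $\mb Y^*$. Let $\mb y_i\in\mathbb{R}^r$ consist of the last $r$ coordinates of a unit eigenvector for the $i$th largest eigenvalue of
\[
\hat{\mb M}^*=n^{-1}\mb Y^*(\mb Y^*)'-\hat\sigma^2\mb I_{p+r}.
\]
Let $\hat f(i)$ be the average of $\|\mb y_i\|^2$ over $s$ independent draws of $\bXi$. The estimate $\hat d$ is the smallest minimizer of
\[
\hat g(j)=\hat\Phi(j)+\sum_{i=1}^j\hat f(i),\qquad j=0,\dots,p.
\]

\begin{remark}\label{rem:conventions}
The factor $\rho^{-1/2}$ comes from the population-level construction in \cite[Section~3.1]{RLNV}. It gives the artificial rows the scatter $\hat\sigma^2\mb I_r$. One may also center the artificial observations, as in \cite[Section~3.3]{RLNV}. Our proofs cover that variant whenever $\rho\le n$, and hence in all statements with fixed dimensions.
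\end{remark}

\subsection{Estimation of the noise variance}

Arrange the scaled eigenvalues $p_l\ell_{l,j}$ of all modes in increasing order, $e_1\le e_2\le\cdots$, and let $Q=\sum_l(p_l-d_l)$ be the number of noise eigenvalues. We call
\[
\hat\sigma_k^2=p_k^{-1}\sum_{i=1}^Qw_ie_i
\]
a \emph{pooled estimator} if the weights $w_i\geq0$ are fixed and sum to one. This class contains the minimum, the quantiles and the lower tail means proposed in \cite[Lemma~2]{RLNV}, under the conditions given there.

Our lower bounds assume $w_Q<1$. This excludes only the choice of exactly the largest noise eigenvalue, which amounts to knowing $\sum_ld_l$.

\subsection{Asymptotic properties of the augmentation estimator}

In an eigenbasis of $\mb S$, the matrix $\hat{\mb M}^*$ has the form below, with $a_i=\ell_i-\hat\sigma^2$. The important point in part (ii) is that it needs no separation among $a_{d+1},\dots,a_p$ and no control on $p$.

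\begin{lemma}\label{lem:det}
Let $a_1\geq\dots\geq a_p$, let $\mb B\in\mathbb{R}^{p\times r}$ have rows $\mb b_j'$, and let $\mb D$ be symmetric. Put
\[
\mb M=\begin{pmatrix}\diag(a_1,\dots,a_p)&\mb B\\ \mb B'&\mb D\end{pmatrix},\qquad W=\|\mb B\|+\|\mb D\|.
\]
Let $(\mb x_i',\mb y_i')'$ be any unit eigenvector for the $i$th largest eigenvalue of $\mb M$.
\begin{itemize}
\item[(i)] If $a_i>0$, then $\|\mb y_i\|\le W/a_i$.
\item[(ii)] If $a_{d+1}>0$ and $a_d\geq2(a_{d+1}+W)$, then $\|\mb y_{d+1}\|^2\geq\|\mb b_{d+1}\|^2/\{6(a_{d+1}+W)^2\}$.
\item[(iii)] If $a_i\geq\gamma>0$, $\gamma\geq4W$ and $|a_i-a_j|\geq\gamma$ for all $j\neq i$, then $\|\mb y_i\|\le2\|\mb b_i\|/\gamma$.
\end{itemize}
\end{lemma}

The lemma reduces consistency to the behaviour of one statistic, the excess of the largest noise eigenvalue over the variance estimate,
\[
\delta=\hat\lambda_{d+1}.
\]
In the next assumption and theorem, $p,\rho,r,s$ and the law of the data may depend on $n$.

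\begin{assumption}\label{ass:basic}
The order $d$ is fixed, $(p+r)/N\to0$ and $\delta\to_P0$. For some constant $K\geq1$, with probability tending to one,
\begin{equation}\label{eq:K}
K^{-1}\le\hat\sigma^2\le K,\qquad \ell_1\le K,\qquad \hat\lambda_d\geq K^{-1}.
\end{equation}
\end{assumption}

For a fixed law \eqref{eq:model}, this holds by the law of large numbers whenever $r=o(n)$ and $\hat\sigma^2$ is consistent.

\begin{theorem}\label{thm:criterion}
Let Assumption~\ref{ass:basic} hold.
\begin{itemize}
\item[(i)] If $(p\delta+N\delta^3)/r\to_P0$, then $\PP(\hat d=d)\to1$.
\item[(ii)] If $p$ is fixed and $N\delta^3/r\to_P\infty$, then $\PP(\hat d>d)\to1$.
\item[(iii)] If $p,\rho,r,s$ are fixed, then $\PP(\hat d=d)\to1$ if and only if $n^{1/3}\delta\to_P0$.
\end{itemize}
\end{theorem}

The cube has a simple origin. Moving past $d$ lowers $\hat\Phi$ by about $\delta$. When $\delta$ dominates the fluctuations of the artificial noise, the same move costs only about $r/(N\delta^2)$ in the eigenvector term.

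\begin{cor}\label{cor:variance}
Let $\E\fn{\cE}^4<\infty$ and $d<p$, let $r,s$ be fixed, and let $\hat\sigma^2$ be consistent. Then $\hat d$ is consistent if and only if $(\sigma^2-\hat\sigma^2)_+=o_P(n^{-1/3})$.
\end{cor}

\begin{remark}
In \cite{RLNV} any consistent $\hat\sigma^2$ is permitted, which is too generous. For Gaussian noise, $d<p$ and $\hat\sigma^2=(1-n^{-1/4})\sigma^2$, Theorem~\ref{thm:criterion}(ii) gives $\PP(\hat d>d)\to1$. The proof there passes from the true to the estimated variance by continuity of eigenvectors, and this is not available at a multiple limiting eigenvalue. The next theorem confirms the conclusion for the variance estimators actually proposed in \cite{RLNV}.
\end{remark}

\begin{theorem}\label{thm:main}
In Model~\eqref{eq:model}, use a pooled variance estimator, $r_k\asymp n^\beta$ augmented rows with $0\le\beta<1$, and any numbers $s_k=s_k(n)\geq1$ of replicates. Consider the condition
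\begin{equation}\label{eq:tail}
t^{3/(2+\beta)}\,\PP(\fn{\mb T}>t)\longrightarrow0\qquad\text{as }t\to\infty .
\end{equation}
\begin{itemize}
\item[(i)] If \eqref{eq:tail} holds, then $\PP(\hat d_k=d_k\text{ for all }k)\to1$.
\item[(ii)] Conversely, let the noise be tensor spherical and $w_Q<1$. If $\PP(\hat d_k=d_k\text{ for all }k)\to1$, then \eqref{eq:tail} holds.
\end{itemize}
\end{theorem}

Neither direction assumes any regularity of the tail. In general $\fn{\mb T}$ cannot be replaced by $\fn{\cE}^2$. For example, a Haar orthogonal matrix times an independent scalar is tensor spherical and has $\mb T=\mb 0$, however heavy the tail of the scalar. For fully spherical noise the replacement is possible.

\begin{cor}\label{cor:moments}
Condition \eqref{eq:tail} holds if $\E\fn{\cE}^{6/(2+\beta)}<\infty$. For fully spherical noise it is equivalent to $t^{6/(2+\beta)}\PP(\fn{\cE}>t)\to0$. For $t_\alpha$ noise it is therefore equivalent to $\alpha>6/(2+\beta)$, that is, to $\alpha>3$ when the $r_k$ are bounded.
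\end{cor}

We next determine how often the estimator errs.

\begin{theorem}\label{thm:rate}
Use a pooled variance estimator and fixed $r,s$ with $rs\geq2$ in mode $k$. Suppose that $\PP(\fn{\cZ}+\fn{\cE}>t)=O(t^{-\alpha})$ for some $\alpha>3$.
\begin{itemize}
\item[(i)] We have $\PP(\hat d_k\neq d_k)=O(n^{-rs/4}+n^{1-\alpha/3})$.
\item[(ii)] Let the noise be fully spherical, $w_Q<1$, $k\in\cK$ and $d_l\geq1$ for all $l$. Then, for some $c>0$ and all large $n$,
\[
\PP(\hat d_k\neq d_k)\geq
\begin{cases}
c\,n^{-rs/4}&\text{if }\E\fn{\cE}^4<\infty,\\
c\,n^{1-\alpha/3}&\text{if }\PP(\fn{\cE}>t)\asymp t^{-\alpha}.
\end{cases}
\]
\end{itemize}
\end{theorem}

For $\alpha\le4$, the term $n^{1-\alpha/3}$ is the larger one. Hence, in the setting of part (ii), $t_\alpha$ noise gives
\[
\PP(\hat d_k\neq d_k)\asymp n^{-\min\{rs/4,\ \alpha/3-1\}}\qquad\text{for every }\alpha>3.
\]
For Gaussian noise and a core with all moments, the exact order is $n^{-rs/4}$.

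\section{Estimator with inflated noise variance}\label{sec:inflated}

By Theorem~\ref{thm:criterion}, failure occurs because $\hat\sigma^2$ lies too far below the largest noise eigenvalue. This suggests raising the estimate by a vanishing amount that exceeds the spread of the noise eigenvalues, in the spirit of the penalties of \cite{ZKB}. With only two moments that spread has no known rate, so we measure it from the data. Let
\[
\omega=\frac{\big(\sum_i\fn{\cX^i-\bar\cX}^4\big)^{1/2}}{\sum_i\fn{\cX^i-\bar\cX}^2},\qquad
\tilde\sigma_k^2=(1+\omega^{1/2})\,\hat\sigma_k^2,
\]
where $\hat\sigma_k^2$ is a pooled estimator and $0/0=1$.

\begin{theorem}\label{thm:inflated}
Let the noise be tensor spherical, $r_k=o(n)$ and $s_k\geq1$. Then $\tilde\sigma_k^2$ is consistent, and the augmentation estimator computed with $\tilde\sigma_k^2$ satisfies $\PP(\hat d_k=d_k\text{ for all }k)\to1$.
\end{theorem}

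\section{Growing dimensions}\label{sec:growing}

Now let $p_1,\dots,p_m$, $\mathcal M$ and the $\mb U_l$ depend on $n$, while the law of the core stays fixed. Fix a mode with $d<p$ and suppose that
\begin{equation}\label{eq:mixture}
\cE=\rho^{-1/2}R\,\mathcal G .
\end{equation}
The entries of $\mathcal G$ are independent, with mean zero, variance one and uniformly bounded sub-Gaussian norms. The scalar $R\geq0$ is independent of $\mathcal G$ and has a fixed law with $0<\E R^2<\infty$. The scaling keeps the noise eigenvalue $\sigma^2=\E R^2$ of the mode comparable to its signal eigenvalues.

\begin{theorem}\label{thm:growing}
Under \eqref{eq:mixture}, let $\hat\sigma^2$ be any statistic with values in $[\ell_p,\ell_{d+1}]$, and let $s\geq1$ be arbitrary. Then $\PP(\hat d=d)\to1$ as $n\to\infty$ in each of the following cases.
\begin{itemize}
\item[(i)] $R$ is bounded, $p+r=o(N)$ and $p^3=o(Nr^2)$.
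\item[(ii)] $t^3\PP(R>t)\to0$, $p=O(\rho)$ and $r\asymp p$.
\end{itemize}
\end{theorem}

With $r=p$, case (i) requires only $p/(n\rho)\to0$. For vectors, this is the whole range below the proportional regime in which \cite{RV} found failures. For tensors with $m\geq2$ and comparable sides, case (ii) puts no restriction on their size relative to $n$.

\section{Discussion}\label{sec:discussion}

The results separate the roles of the two tuning parameters. For fixed $r$ and $s$, the error exponent depends on them only through $rs$, and it stops improving once $rs\geq4\alpha/3-4$. Additional replicates never enlarge the class of spherical noise distributions for which the estimator is consistent. Additional rows do, and as $\beta\uparrow1$ the required number of moments falls to two.

Theorem~\ref{thm:growing} gives sufficient conditions only. It does not cover growing orders or the regime $p\asymp n\rho$, and we do not claim that its lower bound on $r$ is sharp. The inflation in Section~\ref{sec:inflated} can hide weak signals in small samples, and its best size remains to be studied.

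\appendix

\section{Tensor notation and standard tools}\label{app:notation}

The flattening $\mathcal A_k$ has the mode-$k$ fibers of $\mathcal A$ as its columns. The product $\mathcal A\times_{k=1}^m\mb V_k$ applies $\mb V_k$ to these fibers in every mode. Its $k$th flattening is $\mb V_k\mathcal A_k(\bigotimes_{l\neq k}\mb V_l)'$, with the factors suitably ordered.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\fn{\cdot}$ for the root sum of squared entries of a tensor, a matrix or a tuple of matrices. Bars denote averages. Positive constants $c,C$ do not depend on $n$ or on the data, and may change between occurrences. We use the following published results.

\begin{itemize}
\item[(F1)] Weyl's inequality, Cauchy interlacing, and Haynsworth's formula: the inertia of a symmetric matrix is the sum of the inertias of an invertible principal block and its Schur complement \cite{HJ}.
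\item[(F2)] If the spectra of the two diagonal blocks of a symmetric matrix are at distance $\eta>0$, then deleting the off-diagonal blocks $\mb B,\mb B'$ changes each ordered eigenvalue by at most $\|\mb B\|^2/\eta$ \cite{Mathias}.
\item[(F3)] With probability at least $1-2e^{-t^2/2}$, all singular values of an $a\times b$ standard Gaussian matrix, $a\geq b$, lie within $\sqrt b+t$ of $\sqrt a$ \cite{Vershynin}.
\item[(F4)] If $\mb x$ has independent standardized entries with bounded sub-Gaussian norms, then $\PP(|\mb x'\mb A\mb x-\tr\mb A|>t)\le2\exp\{-c\min(t^2/\fn{\mb A}^2,t/\|\mb A\|)\}$ \cite{HW}.
\item[(F5)] For independent centered $X_i$ and $\nu\geq2$, Rosenthal's inequality gives $\E|\sum X_i|^\nu\le C_\nu\{(\sum\E X_i^2)^{\nu/2}+\sum\E|X_i|^\nu\}$ \cite{Petrov}.
\item[(F6)] Suppose that $X_j\to_P0$ and that the sum of $n_j\to\infty$ independent copies of $X_j$ tends to zero in probability. Then $n_j\PP(|X_j|>\epsilon)\to0$ for all $\epsilon>0$, and $n_j\mathrm{Var}(X_j1\{|X_j|\le1\})\to0$ \cite{Petrov}.
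\end{itemize}

\section{Proofs of technical results}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Let $\mu_1\geq\mu_2\geq\cdots$ be the eigenvalues of $\mb M$. The matrix differs from $\diag(a_1,\dots,a_p,0,\dots,0)$ by at most $W$ in norm. Hence (F1) gives
\begin{equation}\label{eq:mu}
a_i\le\mu_i\le a_i+W\qquad\text{whenever }a_i>0.
\end{equation}
Part (i) now follows from $\mu_i\mb y_i=\mb B'\mb x_i+\mb D\mb y_i$.

For (ii), we may assume $\mb b_{d+1}\neq\mb 0$. Put $\Delta=a_{d+1}+W$ and $a_0=\infty$, and drop the index $d+1$ from $\mu,\mb x,\mb y$. By \eqref{eq:mu}, $a_{d+1}\le\mu\le\Delta$ and $a_d-\mu\geq\Delta\geq\|\mb B\|$. For $z\in(\mu,a_d)$, both $\mb M-z\mb I$ and $\diag(a_j-z)$ are invertible with exactly $d$ positive eigenvalues. The Schur complement $\mb D-z\mb I+\sum_j\mb b_j\mb b_j'/(z-a_j)$ is therefore negative definite, so
\[
\sum_{j>d}\frac{\mb b_j\mb b_j'}{z-a_j}\preceq\Big(z+\|\mb D\|+\frac{\|\mb B\|^2}{a_d-z}\Big)\mb I.
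\]
As $z\downarrow\mu$, the scalar on the right tends to a limit at most $\Delta+W\le2\Delta$. Consequently
\[
\mu-a_{d+1}\geq\frac{\|\mb b_{d+1}\|^2}{2\Delta}>0,\qquad
\sum_{j>d}\frac{(\mb b_j'\mb y)^2}{\mu-a_j}\le2\Delta\|\mb y\|^2.
\]
The coordinates of $\mb x$ are $x_j=\mb b_j'\mb y/(\mu-a_j)$. Thus
\[
\sum_{j\le d}x_j^2\le\|\mb y\|^2,\qquad
\sum_{j>d}x_j^2\le\frac{2\Delta\|\mb y\|^2}{\mu-a_{d+1}}\le\frac{4\Delta^2\|\mb y\|^2}{\|\mb b_{d+1}\|^2}.
\]
Since $\|\mb x\|^2+\|\mb y\|^2=1$ and $\|\mb b_{d+1}\|\le\Delta$, the claim follows.

For (iii), delete row and column $i$ of $\mb M$ to get $\mb M^-$, and delete coordinate $i$ of the eigenvector to get $\mb v$. The eigenvector equation gives $\|(\mu_i\mb I-\mb M^-)\mb v\|\le\|\mb b_i\|$. Each eigenvalue of $\mb M^-$ is within $W$ of $\{a_j:j\neq i\}\cup\{0\}$, and so is at distance at least $\gamma-2W\geq\gamma/2$ from $\mu_i$. Hence $\|\mb y_i\|\le\|\mb v\|\le2\|\mb b_i\|/\gamma$.
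\end{proof}

We next condition on the data, writing $\PP^*$ and $\E^*$ for the conditional law. Put $c_0=1/\{4K(1+dK)\}$. Call the data \emph{regular} if \eqref{eq:K} holds, $\delta\le c_0$ and $(p+r)/N\le c_0$. The discussion up to Lemma~\ref{lem:cond} concerns regular data, and its constants do not depend on $p,\rho,r,s$.

Take a singular value decomposition $\mb Y=\sqrt n\,\mb O\diag(\sqrt{\ell_j})\mb V'$, where $\mb V$ is $N\times p$. Conjugation by $\diag(\mb O,\mb I_r)$ leaves the vectors $\mb y_i$ unchanged. It brings $\hat{\mb M}^*$ to the form of Lemma~\ref{lem:det}, with
\begin{equation}\label{eq:rep}
a_j=\ell_j-\hat\sigma^2,\qquad
\mb b_j=\hat\sigma\sqrt{\ell_j/N}\,\mb g_j,\qquad
\mb D=\hat\sigma^2\{(\mb G'\mb G+\boldsymbol\Psi)/N-\mb I_r\}.
\end{equation}
Here $\mb G=\mb V'\bXi'$ is a $p\times r$ standard Gaussian matrix with rows $\mb g_j'$, and $\boldsymbol\Psi$ is an independent standard Wishart matrix with $N-p$ degrees of freedom. For the centered variant in Remark~\ref{rem:conventions}, choose $\mb V$ in the range of the centering projection. Then $\boldsymbol\Psi$ loses a further $\rho\le\sqrt N$ degrees of freedom. In both cases (F3) gives
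\begin{equation}\label{eq:W}
\E^*W^a\le C_a\{(p+r)/N\}^{a/2}\qquad\text{for every }a\geq1.
\end{equation}

Let $L=1+\sum_{i\le d}\hat\lambda_i\le1+dK$, and let $\overline{W^2}$ be the average of $W^2$ over the replicates. For $j<d$ we have $\hat g(j)\geq\hat\lambda_d/L\geq4c_0$. Lemma~\ref{lem:det}(i) gives $\hat g(d)\le c_0+dK^2\overline{W^2}$. So $\hat d<d$ forces $\overline{W^2}\geq c$, and by \eqref{eq:W}, Jensen's inequality and Markov's inequality,
\begin{equation}\label{eq:under}
\PP^*(\hat d<d)\le C_a\{(p+r)/N\}^a\qquad\text{for every }a\geq1.
\end{equation}
For $j>d$ we have $\hat g(j)-\hat g(d)\geq\hat f(d+1)-\delta$. Therefore
\begin{equation}\label{eq:over}
\hat d>d\quad\Longrightarrow\quad\hat f(d+1)<\delta.
\end{equation}
Finally, if $\delta>0$ and $W\le c_0$, then $a_d\geq2(\delta+W)$ and $\ell_{d+1}\geq\hat\sigma^2\geq1/K$. In that case Lemma~\ref{lem:det}(ii) yields
\begin{equation}\label{eq:key}
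\|\mb y_{d+1}\|^2\geq\frac{\|\mb g_{d+1}\|^2}{12K^2N(\delta^2+W^2)}.
\end{equation}

\begin{lemma}\label{lem:cond}
Let $p$ be fixed and the data regular.
\begin{itemize}
\item[(a)] If $\delta>0$, then $\PP^*(\hat d=d)\le Cr/(N\delta^3)$, where $C$ does not depend on $\rho,r,s$.
\end{itemize}
If $\rho,r,s$ are also fixed, the following hold for large $n$.
\begin{itemize}
\item[(b)] If $n\delta^3\geq\kappa$ for a fixed $\kappa>0$, then $\PP^*(\hat d\neq d)\geq c(\kappa)>0$.
\item[(c)] $\PP^*(\hat d\neq d)\le C(n^{-1/2}+n\delta^3)^{rs/2}$.
\item[(d)] If $d<p$ and $\gamma:=\hat\lambda_{d+1}-\hat\lambda_{d+2}\geq Cn^{-1/2}$, then $\PP^*(\hat d\neq d)\geq c\min(1,n\gamma^3)^{rs/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\delta>0$, and let $j>d$ be the last index with $\hat\lambda_j>\delta/2$. Then $\hat\Phi(d)-\hat\Phi(j)\geq\delta/\{2(L+\delta)\}$. By Lemma~\ref{lem:det}(i), $\sum_{d<i\le j}\hat f(i)\le4p\overline{W^2}/\delta^2$. Hence $\hat d=d$ implies $\overline{W^2}\geq c\delta^3$. Part (a) follows from \eqref{eq:W} and Markov's inequality.

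In (b), the same implication gives $\PP^*(\hat d\neq d)\geq\PP^*(nW^2<c\kappa)^s$. By \eqref{eq:rep},
\begin{equation}\label{eq:Wbound}
\sqrt N\,W\le K\big\{\|\mb G\|+\|\mb G\|^2/\sqrt N+\sqrt N\,\|\boldsymbol\Psi/N-\mb I_r\|\big\}.
\end{equation}
The law of the right-hand side does not depend on the data. By the central limit theorem, it converges to the law of a sum of norms of two independent centered Gaussian matrices. The limit charges every neighbourhood of zero, which proves (b).

Write $\mb g=\mb g_{d+1}$. On $\{\|\mb g\|\le1\}$, inequality \eqref{eq:Wbound} gives $\sqrt n\,W\le V$, where $V$ depends only on $\boldsymbol\Psi$ and the other rows of $\mb G$. Thus $V$ is independent of $\mb g$, and each of its moments is bounded in $n$. We also use that $\PP(\|\mb g\|^2\le x)\le Cx^{r/2}$ for all $x>0$, with a matching lower bound for $x\le1$.

For (c), put $u=n^{-1/2}+n\delta^3$ and note that $\delta\le u$. By \eqref{eq:under} it suffices to bound $\PP^*(\hat d>d)$. By \eqref{eq:over}, this event requires $\delta>0$ and $\|\mb y_{d+1}\|^2<s\delta$ in every replicate. By \eqref{eq:key}, each replicate then has $W>c_0$ or $\|\mb g\|^2\le Cu(1+nW^2)$. Distinguishing the cases $\|\mb g\|>1$ and $\|\mb g\|\le1$, one of the events
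\[
W>c_0,\qquad Cu(1+nW^2)\geq1,\qquad \|\mb g\|^2\le Cu(1+V^2)
\]
must occur. The first two have probability at most $Cu^{r/2}$ by \eqref{eq:W} and Markov's inequality. The same holds for the third, by conditioning on $V$. Independence of the replicates gives (c).

For (d), choose a constant $v$ with $\PP(V\le v)\geq1/2$ for all $n$, and assume $\gamma\geq4vn^{-1/2}$. Consider the event that every replicate satisfies $V\le v$ and $\|\mb g\|^2\le\epsilon\min(1,n\gamma^3)$, where $\epsilon\in(0,1)$ is a constant. Its probability is at least $c\min(1,n\gamma^3)^{rs/2}$. On this event Lemma~\ref{lem:det}(iii) applies with $i=d+1$, since $a_d-\delta\geq3c_0\geq\gamma$. For small $\epsilon$ it gives
\[
\hat f(d+1)\le4K^2\epsilon\gamma<\gamma/(L+\delta)\le\hat\Phi(d)-\hat\Phi(d+1).
\]
Thus $\hat g(d+1)<\hat g(d)$, and $\hat d\neq d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
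The data are regular with probability tending to one, so $\PP(\hat d<d)\to0$ by \eqref{eq:under}. If $\hat d>d$, then by \eqref{eq:over} at least half of the replicates satisfy $\|\mb y_{d+1}\|^2<2\delta$. Markov's inequality gives, for any $s$,
\[
\PP(\hat d>d)\le2\,\PP(\|\mb y_{d+1}\|^2<2\delta).
\]
We have $W\to_P0$. By \eqref{eq:key}, outside an event of vanishing probability the event on the right implies
\[
\|\mb g_{d+1}\|^2/r\le12K^2(N\delta^3+\delta NW^2)/r.
\]
Under the hypothesis of (i), the right-hand side is $o_P(1)$, because $NW^2=O_P(p+r)$ and $\delta\to_P0$. The left-hand side has the law $\chi^2_r/r$, which is bounded away from zero in probability, uniformly in $r$. This proves (i).

Part (ii) follows from Lemma~\ref{lem:cond}(a). Sufficiency in (iii) is a case of (i). If $n^{1/3}\delta$ does not tend to zero in probability, then $\PP(n\delta^3\geq\kappa)\geq\kappa$ along a subsequence for some $\kappa>0$. Lemma~\ref{lem:cond}(b) then rules out consistency.
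\end{proof}

We now relate $\delta_k$ and $\gamma_k=\hat\lambda_{k,d_k+1}-\hat\lambda_{k,d_k+2}$ to the anisotropy, for a fixed law \eqref{eq:model}. Let the vector $\bxi$ list the entries of $\cZ$ and $\cE$ together with all their centered pairwise products, squares included. Then $\bar\bxi\to_P\mb 0$ and $\fn{\bar{\mb T}}\le C\|\bar\bxi\|$. Let $\zeta$ be the norm of the part of $\bar\bxi$ formed by the single entries and by the products of a core entry with a noise entry. These variables have finite variance by independence, so $\zeta=O_P(n^{-1/2})$.

For $l\in\cK$, let the columns of $\mb U_{l,0}$ be an orthonormal basis of the orthogonal complement of the range of $\mb U_l$. The \emph{compressed eigenvalues} of a tuple $\mb h=(\mb h_l)_{l\in\cK}$ of symmetric matrices are the $Q$ eigenvalues of the matrices $\mb U_{l,0}'\mb h_l\mb U_{l,0}$. When $Q\geq2$, define $\gap_k(\mb h)$ as the largest compressed eigenvalue from mode $k$ minus the maximum of the other $Q-1$. This function is Lipschitz and positively homogeneous. Note that $w_Q<1$ implies $Q\geq2$.

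\begin{lemma}\label{lem:eig}
Pooled estimators are consistent. For a pooled estimator and $r_k=o(n)$, there are $K$ and $\epsilon_0>0$ such that, for large $n$, on $\{\|\bar\bxi\|\le\epsilon_0\}$ the data are regular in every mode and
\begin{equation}\label{eq:deltaup}
\delta_k\le C(\fn{\bar{\mb T}}+\zeta^2).
\end{equation}
If $w_Q<1$ and $k\in\cK$, then on the same event
\begin{equation}\label{eq:gammalow}
\delta_k\geq\gamma_k\geq c\gap_k(\bar{\mb T})-C(\fn{\bar{\mb T}}^2+\zeta^2).
\end{equation}
\end{lemma}

\begin{proof}
The matrix $\mb S_k$ is a polynomial in $\bar\bxi$ whose value at zero is $\mb U_k\E(\cZ_k\cZ_k')\mb U_k'+\sigma_k^2\mb I$. Continuity of ordered eigenvalues gives the claims on consistency and regularity.

For $k\notin\cK$ we have $\delta_k=0$. For $k\in\cK$, put $v=n^{-1}\sum_i\fn{\cE^i}^2$. Since $\mb U_{k,0}'$ annihilates the signal,
\[
p_k\mb U_{k,0}'\mb S_k\mb U_{k,0}=v\mb I+\mb U_{k,0}'\bar{\mb T}_k\mb U_{k,0}+O(\zeta^2),\qquad
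p_k\mb U_k'\mb S_k\mb U_{k,0}=\mb U_k'\bar{\mb T}_k\mb U_{k,0}+O(\zeta).
\]
For small $\epsilon_0$, the spectrum of $\mb U_k'\mb S_k\mb U_k$ lies a fixed distance above that of $\mb U_{k,0}'\mb S_k\mb U_{k,0}$. Writing $\mathrm{eig}_j$ for the $j$th largest eigenvalue, (F2) gives
\begin{equation}\label{eq:expansion}
p_k\ell_{k,d_k+j}=v+\mathrm{eig}_j(\mb U_{k,0}'\bar{\mb T}_k\mb U_{k,0})+O(\fn{\bar{\mb T}}^2+\zeta^2).
\end{equation}
These $Q$ numbers are close to $\E\fn{\cE}^2$, and all other scaled eigenvalues are larger by a fixed amount. They are therefore $e_1,\dots,e_Q$ in some order. Hence $p_k\delta_k\le e_Q-e_1$, which gives \eqref{eq:deltaup}.

Let $\theta$ be $\gap_k(\bar{\mb T})$ minus twice the error bound in \eqref{eq:expansion}. If $\theta>0$, then $p_k\ell_{k,d_k+1}=e_Q\geq e_{Q-1}+\theta$. This number exceeds $p_k\hat\sigma_k^2$ by at least $(1-w_Q)\theta$, and it exceeds $p_k\ell_{k,d_k+2}$, if present, by at least $\theta$. So $\gamma_k\geq(1-w_Q)\theta/p_k$. For $\theta\le0$ the same inequality is trivial.
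\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variance}]
Expansion \eqref{eq:expansion} does not involve the variance estimator. Together with the central limit theorem it gives $\ell_{d+1}=\sigma^2+O_P(n^{-1/2})$. Thus $\delta=(\sigma^2-\hat\sigma^2)_++O_P(n^{-1/2})$, and Theorem~\ref{thm:criterion}(iii) applies.
\end{proof}

The main theorem needs two more lemmas. Part (a) of the first is a classical weak law. The subsequence in part (b) is chosen by the device of P\'olya peaks. A \emph{rotation} of a tuple $\mb h$ is a tuple $(\mb V_l\mb h_l\mb V_l')_{l\in\cK}$ with orthogonal $\mb V_l$. Under tensor sphericity, the law of $\mb T$ is invariant under rotations, also conditionally on $\fn{\mb T}$ or on $\fn{\cE}$. A matrix of trace zero that commutes with all orthogonal matrices is zero, so
\begin{equation}\label{eq:condmean}
\E(\mb T\mid\fn{\mb T})=\E(\mb T\mid\fn{\cE})=\mb 0.
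\end{equation}

\begin{lemma}\label{lem:sums}
Let $1<q<2$.
\begin{itemize}
\item[(a)] If $\mb x$ is a centered random vector with $t^q\PP(\|\mb x\|>t)\to0$, then the sum of $n$ independent copies of $\mb x$ is $o_P(n^{1/q})$.
\item[(b)] Let the noise be tensor spherical and $\limsup_{t\to\infty}t^q\PP(\fn{\mb T}>t)>0$. Write $\bar{\mb T}^{(n)}$ for the mean of $n$ independent copies of $\mb T$. Then there are $n_j\to\infty$ and $\theta_j\to0$, with $\theta_j\geq cn_j^{1/q-1}$, such that $\bar{\mb T}^{(n_j)}/\theta_j$ converges in law to some $\mb H$ with $\PP(\mb H\neq\mb 0)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), put $t=n^{1/q}$. The hypothesis and integration of the tail give
\[
n\PP(\|\mb x\|>t)\to0,\qquad n\E(\|\mb x\|;\|\mb x\|>t)=o(t),\qquad n\E(\|\mb x\|^2;\|\mb x\|\le t)=o(t^2).
\]
Truncate at $t$ and apply Chebyshev's inequality.

For (b), let $\psi(t)=\E\min(1,\fn{\mb T}^2/t^2)$, a positive continuous function. Since $\min(t,\fn{\mb T}^2/t)\le\fn{\mb T}$, dominated convergence gives $t\psi(t)\to0$. By hypothesis there are $u_j\to\infty$ with $u_j^q\psi(u_j)\geq c$. Let $t_j$ maximize $t\psi(t)$ over $[u_j,\infty)$. Then
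\[
t_j^q\psi(t_j)\geq c,\qquad \psi(xt_j)\le\psi(t_j)/x\quad\text{for }x\geq1.
\]
Set $n_j=\lceil1/\psi(t_j)\rceil$ and $\theta_j=t_j/n_j$. Then $1\le n_j\psi(t_j)\le2$, $\theta_j\to0$ and $\theta_j\geq cn_j^{1/q-1}$.

By \eqref{eq:condmean}, truncation in norm preserves the zero mean. Truncating at $xt_j$ and applying Chebyshev's inequality gives
\[
\PP\big(\fn{\bar{\mb T}^{(n_j)}}>x\theta_j\big)\le n_j\psi(xt_j)\le2/x.
\]
The sequence is therefore tight, and we pass to a subsequence with a limit $\mb H$.

Suppose that $\mb H=\mb 0$ almost surely. Applying (F6) to each coordinate $X_j$ of $\mb T/t_j$ gives $n_j\PP(\fn{\mb T}>t_j)\to0$ and $n_j\mathrm{Var}(X_j1\{|X_j|\le1\})\to0$. The centered variable $X_j1\{\fn{\mb T}\le t_j\}$ differs from $X_j1\{|X_j|\le1\}$ by at most $1\{\fn{\mb T}>t_j\}$. Hence $n_j\E(X_j^2;\fn{\mb T}\le t_j)\to0$. Summing over the coordinates gives $n_j\psi(t_j)\to0$, a contradiction.
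\end{proof}

\begin{lemma}\label{lem:average}
Let $Q\geq2$, and let $\mb h$ be a tuple of symmetric matrices of trace zero with $\mb h_k\neq\mb 0$. Then some finite list of rotations of $\mb h$ has an average $\mb h^*$ with $\gap_k(\mb h^*)>0$.
\end{lemma}

\begin{proof}
Let $a>0$ be the largest eigenvalue of $\mb h_k$. After a rotation, we may assume that a corresponding unit eigenvector $\mb u$ lies in the range of $\mb U_{k,0}$. Choose an orthonormal eigenbasis of each $\mb h_l$, containing $\mb u$ when $l=k$. Average over all permutations of these bases, independently in each mode, that fix $\mb u$ in mode $k$. The result is
\[
\mb h_l^*=\mb 0\quad(l\neq k),\qquad \mb h_k^*=a(p_k\mb u\mb u'-\mb I)/(p_k-1).
\]
One compressed eigenvalue from mode $k$ equals $a$, and all the others are non-positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $q=3/(2+\beta)\in(1,3/2]$, so that $1/q-1=(\beta-1)/3$.

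(i) By Lemma~\ref{lem:sums}(a) and \eqref{eq:deltaup}, $\delta_k=o_P(n^{(\beta-1)/3})$. Hence $n\delta_k^3/r_k\to_P0$, and Theorem~\ref{thm:criterion}(i) applies in every mode.

(ii) Suppose that \eqref{eq:tail} fails, and take $n_j,\theta_j,\mb H$ from Lemma~\ref{lem:sums}(b). The support of $\mb H$ is invariant under rotations and contains some $\mb h\neq\mb 0$. By Lemma~\ref{lem:average}, there are $k\in\cK$ and $J$ points of this support whose average $\mb h^*$ has $\gap_k(\mb h^*)>0$. Fix a bounded open neighbourhood $\mathcal O$ of $\mb h^*$ on which $\gap_k\geq\gap_k(\mb h^*)/2$.

Let $A$ be a positive integer and consider the sample sizes $n=AJn_j$. Splitting the sample into $AJ$ blocks shows that $\bar{\mb T}^{(n)}/\theta_j$ converges in law to the average of $AJ$ independent copies of $\mb H$. The support of that average contains $\mb h^*$. By the portmanteau theorem,
\[
\liminf_j\PP\big(\bar{\mb T}^{(n)}/\theta_j\in\mathcal O\big)>0.
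\]
On this event $\fn{\bar{\mb T}}^2\le C\theta_j^2=o(\theta_j)$. Moreover $\zeta^2=O_P(1/n_j)=o_P(\theta_j)$ and $\bar\bxi\to_P\mb 0$. After removing an event of vanishing probability, the data are regular and \eqref{eq:gammalow} gives $\delta_k\geq c\theta_j$, with $c$ independent of $A$. Therefore
\[
N\delta_k^3/r_k\geq c\,(An_j)^{1-\beta}\theta_j^3\geq cA^{1-\beta}.
\]
Fix $A$ so large that Lemma~\ref{lem:cond}(a) gives $\PP^*(\hat d_k=d_k)\le1/2$ on this event. Then $\limsup_n\PP(\hat d_k\neq d_k)>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:moments}]
Sufficiency follows from $\fn{\mb T}\le C\fn{\cE}^2$. Fully spherical noise can be written as $\cE=\fn{\cE}\Theta$, with $\Theta$ uniform on the unit sphere and independent of $\fn{\cE}$. Thus $\mb T=\fn{\cE}^2\mb T(\Theta)$. Since $p_k\geq2$, $\mb T(\Theta)$ is non-zero at and near tensors of rank one. Hence $\PP(\fn{\mb T}>ct^2)\geq c\,\PP(\fn{\cE}>t)$, which gives the converse. For $t_\alpha$ noise, $\PP(\fn{\cE}>t)\asymp t^{-\alpha}$.
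\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Put $t=n^{2/3}$, $\pi_n=nt^{-\alpha/2}=n^{1-\alpha/3}$ and $\nu=3rs/2\geq3$. Note that $\PP(\|\bxi\|>x)\le Cx^{-\alpha/2}$.

(i) On $\{\|\bar\bxi\|\le\epsilon_0\}$ we have $\delta_k\le C\|\bar\bxi\|$ by \eqref{eq:deltaup}. Lemma~\ref{lem:cond}(c) therefore gives
\[
\PP(\hat d_k\neq d_k)\le Cn^{-rs/4}+C\,\E\min\Big\{1,\Big\|t^{-1}\sum_i\bxi^i\Big\|^\nu\Big\}.
\]
The complementary event is covered as well, since the minimum equals one there for large $n$.

Truncate each $\bxi^i$ at norm $t$. This changes the sum with probability at most $C\pi_n$, and the mean of the truncated sum has norm at most $C\pi_nt$. Let $m_a=nt^{-a}\E(\|\bxi\|^a;\|\bxi\|\le t)$. By (F5), applied to each coordinate, the expectation above is at most $C(\pi_n+m_2^{\nu/2}+m_\nu)$. Integration of the tail gives
\[
m_2\le C(n^{-1/3}+\pi_n\log n),\qquad m_\nu\le C(\pi_n+n^{1-2\nu/3}\log n).
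\]
Since $\nu>2$, both $m_2^{\nu/2}$ and $m_\nu$ are $O(n^{-\nu/6}+\pi_n)$. As $\nu/6=rs/4$, this proves (i).

(ii) Let $\Theta_0$ be the outer product of unit vectors $\mb u_1,\dots,\mb u_m$, with $\mb u_k$ in the range of $\mb U_{k,0}$ and $\mb u_l$ in the range of $\mb U_l$ for $l\neq k$. One compressed eigenvalue of $\mb T(\Theta_0)$ is $p_k-1$ and the others are $-1$. Thus $\gap_k\{\mb T(\Theta_0)\}=p_k\geq2$.

Suppose first that $\E\fn{\cE}^4<\infty$. Then $\sqrt n\,\bar{\mb T}$ has a centered Gaussian limit. The support of this limit is the linear span of the support of $\mb T$, so it contains all multiples of $\mb T(\Theta_0)$. Hence $\liminf_n\PP\{\gap_k(\bar{\mb T})>An^{-1/2}\}>0$ for every $A$. The remainder in \eqref{eq:gammalow} is $O_P(1/n)$. Taking $A$ large and applying Lemma~\ref{lem:cond}(d) gives the first lower bound.

The second bound follows the usual single large jump argument. If $\PP(\fn{\cE}>x)\asymp x^{-\alpha}$, there is an $A$ with $\PP(t\le\fn{\cE}^2\le At)\geq ct^{-\alpha/2}$ for large $n$. For a small constant $\epsilon>0$, let $F_i$ be the event that
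\begin{gather*}
t\le\fn{\cE^i}^2\le At,\qquad \gap_k\{\mb T(\cE^i)\}\geq t,\qquad \fn{\cZ^i}^2\le t,\\
\max_{j\neq i}\fn{\cE^j}^2<t,\qquad \Big\|\sum_{j\neq i}\bxi^j\Big\|\le\epsilon t.
\end{gather*}
The direction of $\cE^i$ is independent of its norm and is close to $\Theta_0$ with positive probability. So the first line has probability at least $ct^{-\alpha/2}$. The second line is independent of the first. Its probability tends to one, by $\pi_n\to0$ and Lemma~\ref{lem:sums}(a) with $q=3/2$.

The events $F_i$ are disjoint, so their union has probability at least $c\pi_n$. On the union, $\|\bar\bxi\|\le Cn^{-1/3}$ and, for small $\epsilon$, $\gap_k(\bar{\mb T})\geq n^{-1/3}/2$. Then $\gamma_k\geq cn^{-1/3}$ by \eqref{eq:gammalow}, and Lemma~\ref{lem:cond}(d) gives $\PP^*(\hat d_k\neq d_k)\geq c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inflated}]
Write $x_i=\fn{\cX^i-\bar\cX}$. The average $n^{-1}\sum x_i^2$ converges to a positive constant, and $\max x_i^2=o_P(n)$ by square integrability. Hence
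\[
n^{-1}\le\omega^2\le\max_ix_i^2\Big/\sum_ix_i^2\to_P0,
\]
and $\tilde\sigma_k^2$ is consistent.

Given the norms $\fn{\cE^i}$, the tuples $\mb T(\cE^i)$ are independent, and they are centered by \eqref{eq:condmean}. The conditional Chebyshev inequality gives $\fn{\bar{\mb T}}^2=O_P(1)\,n^{-2}\sum\fn{\cE^i}^4$.

Given the noise, the indices with $\fn{\cZ^i}>A$ contribute an expected fraction $\PP(\fn{\cZ}>A)$ of this sum. With probability at least $1-2\PP(\fn{\cZ}>A)$ they therefore contribute at most half. For the other indices, $\fn{\cE^i}\le x_i+A+\fn{\bar\cX-\mathcal M}$. Since $A$ is arbitrary, $\sum\fn{\cE^i}^4=O_P(1)(n+\sum x_i^4)$.

It follows that $\fn{\bar{\mb T}}^2=O_P(n^{-1}+\omega^2)=O_P(\omega^2)$. By \eqref{eq:deltaup}, $\delta_k=O_P(\omega)=o_P(\omega^{1/2})$. So the excess computed with $\tilde\sigma_k^2$, which is $(\delta_k-\omega^{1/2}\hat\sigma_k^2)_+$, vanishes with probability tending to one. Theorem~\ref{thm:criterion}(i) completes the proof.
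\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growing}]
The matrix $\mb S$ is the sum of a signal scatter, a noise scatter and two cross terms. The signal scatter has rank at most $d$, and its first $d$ eigenvalues converge to those of $\E(\cZ_k\cZ_k')$. The noise entries are uncorrelated with variance $\sigma^2/\rho$. Conditioning on the cores shows that each cross term has expected squared Frobenius norm
\[
\frac{\sigma^2p}{n^2\rho}\sum_i\E\fn{\cZ^i-\bar\cZ}^2=O(p/N).
\]

The noise scatter is $\boldsymbol\Gamma\mb A\boldsymbol\Gamma'$, where $\boldsymbol\Gamma=(\mathcal G^1_k,\dots,\mathcal G^n_k)$ and
\[
\mb A=N^{-1}\{\diag(R_i)(\mb I_n-\mb 1\mb 1'/n)\diag(R_i)\}\otimes\mb I_\rho.
\]
We have $\tr\mb A\to_P\sigma^2$, $\|\mb A\|\le\max R_i^2/N$ and $\fn{\mb A}\le(\rho\sum R_i^4)^{1/2}/N$. For a unit vector $\mb u$, the vector $\boldsymbol\Gamma'\mb u$ satisfies the hypothesis of (F4). Condition on the $R_i$ and take a union bound over a $1/4$-net of the unit sphere with at most $9^p$ points. This gives
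\[
\|\boldsymbol\Gamma\mb A\boldsymbol\Gamma'-(\tr\mb A)\mb I_p\|=O_P(\sqrt p\,\fn{\mb A}+p\|\mb A\|).
\]
Put $\eta=\sqrt{p/N}+\sqrt p\,\fn{\mb A}+p\|\mb A\|$. By Weyl's inequality, the numbers $\ell_j-\tr\mb A$ are uniformly within $O_P(\eta)$ of the eigenvalues of the signal scatter. Since $\hat\sigma^2\in[\ell_p,\ell_{d+1}]$, we get $\delta=O_P(\eta)$. Assumption~\ref{ass:basic} also holds once $\eta\to_P0$, because $(p+r)/N\to0$ in both cases.

In case (i), $\eta=O(\sqrt{p/N})\to0$, and $(p\delta+N\delta^3)/r=O_P\{p^{3/2}/(r\sqrt N)\}=o_P(1)$.

In case (ii), $n\PP(R>n^{1/3})\to0$ and $\E(R^4;R\le n^{1/3})=o(n^{1/3})$. Thus $\max R_i^2\le(\sum R_i^4)^{1/2}=o_P(n^{2/3})$. As $p=O(\rho)$, we obtain $\eta=o_P(n^{-1/3}\sqrt{p/\rho})$. Hence $p\delta/r\to_P0$ and $N\delta^3/r=o_P(\sqrt{p/\rho})=o_P(1)$.

In both cases the claim follows from Theorem~\ref{thm:criterion}(i).
\end{proof}

\end{document}
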